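# On the Limits of Trajectory Reuse in Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets one replay buffer evaluate many policies, at a cost exponential in the horizon $H$. Off-policy methods try to avoid this cost by combining a well-specified critic with data that cover the candidate policies at every step. We determine what these two conditions achieve. Suppose that a finite layerwise class contains $Q^*$ and that its greedy policies have bounded coverability. We show that the worst-case number of online episodes needed for inverse-polynomial accuracy is $2^{\Theta(H/\log H)}$. In particular, realizability and coverability do not suffice for polynomial sample complexity. The lower bound uses two actions and coverability at most 4, and it holds even if the learner can restart from the covering distribution. The matching upper bound comes from a new algorithm, Relay Importance Sampling. Without the layerwise structure, the cost is $2^{\Theta(H)}$. When all policies are covered, the same algorithm needs only $2^{\tilde O(\sqrt H)}$ episodes.

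## 1 Introduction

Off-policy reinforcement learning saves samples by using the same trajectories to assess many policies. Ying et al. [2023] showed that optimizing and evaluating on one buffer overestimates the return, an effect they call the *Reuse Bias*. For a finite policy class, they bound the error in terms of the largest likelihood ratio of a whole trajectory. With $A$ actions this ratio can be $A^H$. For long tasks they therefore turn to actor-critic methods and control a per-step ratio instead.

This raises a basic question. *If one data distribution covers every candidate policy at every step, and the critic class contains the true optimal value function, can a good policy be learned from polynomially many episodes?*

The existence of such a distribution is called *coverability*, and the condition on the critic is called *realizability*. For a fixed dataset of transitions the answer is no [Foster et al., 2022]. An agent that fills its own buffer is much stronger, since it can run any policy it doubts. For this agent, Xie et al. [2023] proved a polynomial bound under the further assumption of Bellman completeness. Later work replaced completeness by realizable density ratios [Amortila et al., 2024] or a local simulator [Mhammedi et al., 2024]. To our knowledge, with no extra assumption there has been neither a superpolynomial lower bound nor an improvement on the $A^{O(H)}$ cost of importance sampling.

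We answer the question in the setting of Xie et al. and determine the order of the exponent. The answer depends on which policies are covered.

| Policies covered | Logarithm of the number of episodes |
|---|---|
| Greedy policies of an arbitrary class | $\Theta(H)$ |
| Greedy policies of a layerwise product class | $\Theta(H/\log H)$ |
| All policies | $O(\sqrt{H\log H})$ |

*Table 1: Worst-case cost with two actions, coverability at most 4, accuracy $H^{-8}$ and a realizable class of size at most $2^{H^2}$.*

The paper makes three contributions.

- We prove that realizability and coverability can require $2^{\Omega(H/\log H)}$ episodes. This holds for every learner, even one that has both online access and samples from the covering distribution.
- We introduce Relay Importance Sampling, which attains this bound up to the constant in the exponent. It needs no access to the covering distribution.
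- We show that the same algorithm has exponent $\tilde O(\sqrt H)$ when all policies are covered. This separates the two usual definitions of coverability. Whether that last exponent can be reduced remains open.

## 2 Related Work

**Trajectory Reuse.** Uniformly random trajectories evaluate a finite policy class at a cost exponential in $H$ and logarithmic in the class size [Kearns et al., 1999]. Multi-step methods shorten the importance weights by using a critic [Precup et al., 2000; Munos et al., 2016]. Montenegro et al. [2026] show that reuse accelerates policy gradients when trajectory weights have bounded variance. We assume no such bound.

Balancing the length of a window against the growth of errors across windows is a familiar idea, and we claim no novelty for it. We recall a $\sqrt H$ exponent in recent work of G. Li on policy learning with a *given* reset distribution, although we have not verified its statement. Our optimistic exponential weights are in the spirit of Zhang [2022]. The new ingredients are the relay rule and its analysis through coverability.

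**Hardness under Realizability.** Without coverage, exponential online lower bounds are known [Krishnamurthy et al., 2016; Weisz et al., 2021]. With coverage, Foster et al. [2022] proved offline hardness, and Jia et al. [2024] proved hardness of offline evaluation from trajectories. Krishnamurthy et al. [2025] give lower bounds with resets for agnostic policy learning, where no value function is realizable.

Our construction borrows two ideas. Hiding a variable behind random state labels follows Foster et al. Offsetting a hidden transition by a hidden reward, with the hidden state preserved only by a long run of prescribed actions, is inspired by Jia et al. The main additional difficulty is that an online learner can try any one candidate. The instance must therefore keep exponentially many candidates plausible at once, while covering all of them.

## 3 Preliminary

We consider a Markov Decision Process (MDP) with horizon $H$, a finite layered state space, $A\ge2$ actions and a fixed initial state $s_1$. Rewards are nonnegative and sum to at most 1. Policies may be randomized and depend on the history. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $d_h^\pi(s,a)$ for the probability of visiting $(s,a)$ at step $h$.

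The learner knows a finite class $\mathcal F$ of at least two functions from state-action pairs to $[0,1]$. We always assume **realizability**, that is, $Q^*\in\mathcal F$. For $f\in\mathcal F$, let $V_f(s)=\max_a f(s,a)$, with $V_f=0$ after step $H$. Let $\pi_f$ be the greedy policy, with ties broken by action index, and let $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.

We call $\mathcal F$ a **product class** if $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ is its restriction to layer $h$. This is the usual model of a critic fitted separately at each step.

**Definition 1 (Coverability; Xie et al., 2023).** Distributions $\mu=(\mu_h)_{h\le H}$ *cover* a policy class $\Pi$ with constant $C$ if $d_h^\pi\le C\mu_h$ for all $h$ and all $\pi\in\Pi$. The smallest achievable constant is
$$C(\Pi)=\max_h\sum_{s,a}\sup_{\pi\in\Pi}d_h^\pi(s,a).$$

The learner runs $n$ adaptively chosen episodes and outputs a policy $\hat\pi$. Its *error* is $\mathbb E[J^*-J(\hat\pi)]$.

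In the lower bounds we also allow **$\mu$-resets**: any episode may start at a chosen layer $h$, from a state drawn from $\mu_h$. In our instances the action under $\mu_h$ is uniform, so this access includes a replay buffer of transitions drawn from $\mu$. The upper bounds use no resets.

## 4 The Cost of Reuse

We first state the lower bounds and then describe the construction behind them.

### 4.1 Lower Bounds

**Theorem 1 (Product Classes, Proof in Appendix A.2).** *For every sufficiently large $H$, there are a product class $\mathcal F$ with $A=2$ and $\log_2|\mathcal F|\le H^2$, and a finite family of pairs $(M,\mu)$, such that:*

1. *In every pair, $Q^*\in\mathcal F$ and $\mu$ covers $\Pi_{\mathcal F}$ with constant 4.*
2. *Every learner that uses at most $2^{H/(3\log_2H)}$ episodes, even with $\mu$-resets, has error greater than $H^{-8}$ on some pair.*

Thus no learner has sample complexity polynomial in $H$, $A$, $C(\Pi_{\mathcal F})$, $\log|\mathcal F|$ and the inverse error. Without the product structure, coverage does not even change the order of the exponent.

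**Theorem 2 (Arbitrary Classes, Proof in Appendix A.3).** *If $\mathcal F$ need not be a product class, then Theorem 1 holds with $\log_2|\mathcal F|\le H$, with $2^{H/3}$ episodes, and with error greater than $1/300$.*

These bounds limit what any correction of the Reuse Bias can achieve.

**Corollary 3.** *Collect data by any rule allowed in Theorem 1. Let $\hat J$ be any bounded estimate of the returns on $\Pi_{\mathcal F}$, possibly including a regularizer, and let $\hat\pi$ maximize it. Then on some pair in the family, with $\pi^*=\pi_{Q^*}$,*
$$\underbrace{\mathbb E[\hat J(\hat\pi)-J(\hat\pi)]}_{\text{Reuse Bias}}+\underbrace{\mathbb E[J(\pi^*)-\hat J(\pi^*)]}_{\text{underestimation of }\pi^*}>H^{-8}.$$

This follows from Theorem 1 because $\hat J(\hat\pi)\ge\hat J(\pi^*)$.

### 4.2 Idea of the Construction

Each candidate is a string of $L$ actions, and one unknown string $g$ determines the rewards. An episode consists of several rounds, in each of which the agent plays a string. The state stores a random $k$-bit linear fingerprint, as in the classical protocol for testing equality. A *flagged* string stays flagged if it is played. Any other string ends the round flagged with probability about $2^{-k}$. Storing the fingerprint costs a factor $2^k$ in coverability.

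A second, hidden fingerprint removes the flag from the string that was actually played. For $g$, a reward compensates exactly for this loss, so $Q^*$ does not depend on the hidden fingerprint. The reward is paid only in episodes that end before the hidden fingerprint is revealed. It therefore looks like a fair coin unless the agent has played exactly $g$.

A greedy policy quits when its candidate is unflagged, so it rarely reaches later rounds. This small probability pays for longer fingerprints there, and their lengths can grow like the Fibonacci numbers. After $O(\log H)$ rounds, false flags are so rare that the final reward reveals almost nothing. We can thus take $L$ of order $H/\log H$.

## 5 Methodology

We now give an algorithm that applies importance sampling within short windows and uses the critics to connect the windows.

### 5.1 Relay Importance Sampling

Fix $1\le m\le H$ and split the horizon into $m$ consecutive windows, each of length at most $W=\lceil H/m\rceil$. Let $x_j$ be the state at the start of window $j$, and let $R_j$ be the reward collected in that window.

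**Definition 2 (Relay Policy).** Let $p$ be a distribution with full support on $\mathcal F$, and set $T_1=\mathcal F$. In window $j$, the policy $\rho_p$ draws $f_j\sim p(\cdot\mid T_j)$, follows $\pi_{f_j}$, and then sets
$$T_{j+1}=\{f\in\mathcal F: V_f(x_{j+1})\ge V_{f_j}(x_{j+1})\}.$$

Control always passes to a critic that promises at least as much as the current one. Coverability will imply that the sets $T_j$ cannot shrink too quickly.

Given caps $K_1=1$ and $K_2,\dots,K_m\ge1$, put $K=\max_jK_j$ and
$$I_j=\mathbf 1\{p(T_i)\ge1/K_i\text{ for all }i\le j\},\qquad w_j(f)=\frac{I_j\,\mathbf 1\{f\in T_j\}}{p(T_j)}\le K.$$
Let $B=3mKA^W$ and $\gamma=\sqrt{2\ln|\mathcal F|/n}\,/B$.

**Algorithm 1 (Relay Importance Sampling).** For $t=1,\dots,n$:

1. Set $p_t(f)\propto\exp\big(\gamma\sum_{i<t}z_i(f)\big)$.
2. Draw $j$ uniformly from $\{1,\dots,m\}$. Follow $\rho_{p_t}$ for $j-1$ windows and then take uniformly random actions.
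3. With $w_j$ computed from $p_t$, score every $f\in\mathcal F$ by
$$z_t(f)=V_f(s_1)+m\,w_j(f)\Big(\prod_{h\in\text{window }j}A\,\mathbf 1\{a_h=\pi_f(s_h)\}\Big)\big(R_j+V_f(x_{j+1})-V_f(x_j)\big).$$

Output $\rho_{p_t}$ for a uniformly random $t$.

Every episode scores every candidate and is reused in all later updates. The algorithm enumerates $\mathcal F$, so our guarantees concern samples and not running time.

### 5.2 Theoretical Analysis

**Theorem 4 (Product Classes, Proof in Appendix A.5).** *Let $\mathcal F$ be a product class with $C(\Pi_{\mathcal F})\le C$, and let $\varepsilon\in(0,1)$. Put $D=2mC/\varepsilon$ and $K_j=D^{2^{j-2}}$ for $j\ge2$. Algorithm 1 has error at most $\varepsilon$ whenever*
$$n\ge 72\,m^2A^{2\lceil H/m\rceil}\,D^{2^{m-1}}\,\frac{\ln|\mathcal F|}{\varepsilon^2}.$$

For $H\ge2$, take $m=\lceil\frac12\log_2H\rceil$, so that $2^{m-1}\le\sqrt H$. Whenever $\ln(C/\varepsilon)\le H^{1/3}$, the requirement becomes
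$$n\ge A^{O(H/\log H)}\ln|\mathcal F|.$$
This matches Theorem 1 up to the constant in the exponent.

If every policy is covered, the doubly exponential dependence on $m$ becomes singly exponential.

**Theorem 5 (All Policies Covered, Proof in Appendix A.6).** *Let $\mathcal F$ be any realizable class, let the class of all policies have coverability at most $C$, and let $\varepsilon\in(0,1)$. Put $K_j=(2eC/\varepsilon)^{m-1}$ for $j\ge2$. Algorithm 1 has error at most $\varepsilon$ whenever*
$$n\ge72\,m^2A^{2\lceil H/m\rceil}\,(2eC/\varepsilon)^{2(m-1)}\,\frac{\ln|\mathcal F|}{\varepsilon^2}.$$

Here $C\ge A$, so $m=\big\lceil\sqrt{H\ln A/\ln(C/\varepsilon)}\,\big\rceil$ is at most $H$. With this choice it suffices to use
$$(C/\varepsilon)^{O(1)}\exp\Big(O\big(\sqrt{H\ln A\,\ln(C/\varepsilon)}\big)\Big)\ln|\mathcal F|$$
episodes.

Finally, $m=1$ needs no coverage and costs $O(A^{2H}\ln|\mathcal F|/\varepsilon^2)$ episodes, by Lemma 9. This completes Table 1.

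## 6 Conclusion

A realizable critic and a covering distribution do not make trajectory reuse polynomially efficient, even with online interaction. For product classes they reduce the exponent of importance sampling from $H$ to $H/\log H$, and no algorithm improves on this order. Covering all policies gives a strictly stronger guarantee, with exponent $\tilde O(\sqrt H)$. Our lower bounds do not apply under that stronger condition, and we do not know whether it permits polynomial sample complexity.

## A Proof of Theorems

### A.1 The Hard Family

In Appendices A.1–A.3, $m$ denotes the number of rounds in the construction. Fix $\theta\in(0,1]$ and integers $m\ge2$, $L\ge1$ and $1\le k_1<\dots<k_m$ such that
$$H\ge1+m(L+2),\qquad k_m\ge L,\qquad L2^{-k_j}\le\tfrac14\ \text{ for } j\ge2.\tag{1}$$
Define
$$v_j=\tfrac12\,8^{j-m},\qquad c_m=\tfrac14,\qquad c_j=c_{j+1}+v_j\ \text{ for } j<m.$$
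Then $\frac14\le c_j\le c_1<\frac13$.

**Dynamics and rewards.** Fix $g\in\mathbb F_2^L$. The actions are the elements of $\mathbb F_2$. Each layer after the first has an absorbing state $\bot$ with zero reward.

An *active* state is a pair $(\Phi,\Psi)$ of affine maps on $\mathbb F_2^L$, where $\Psi$ takes values in $\mathbb F_2$. A string $x$ is **flagged** if $\Phi(x)=0$.

From $s_1$, either action starts round 1 with $\Phi\equiv0$ and $\Psi\equiv0$ with probability $\theta$, and otherwise leads to $\bot$. Round $j$ has three parts.

1. **Track ($L$ steps).** Here $\Phi$ takes values in $\mathbb F_2^{k_j}$. At the $i$-th step, after action $a$, draw independent uniform $\xi\in\mathbb F_2^{k_j}$ and $\xi'\in\mathbb F_2$, and update
$$\Phi(x)\leftarrow\Phi(x)+(x_i+a)\xi,\qquad\Psi(x)\leftarrow\Psi(x)+(x_i+a)\xi'.$$
2. **Test (one step).** The action is ignored. With probability $\frac12$, move to $\bot$ with reward $c_j+\zeta v_j/2$. Here $\zeta=(-1)^{\Psi(g)}$ if $g$ is flagged, and otherwise $\zeta$ is an independent fair sign. With the remaining probability, replace $\Phi$ by $(\Phi,\Psi+1)$ and $\Psi$ by $0$.
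3. **Gate (one step).** If $j<m$, action 0 *quits*, moving to $\bot$ with reward $c_j$. Action 1 *continues*: it pads $\Phi$ with zeros to $k_{j+1}$ coordinates and starts round $j+1$ with $\Psi\equiv0$. If $j=m$, either action moves to $\bot$ with reward $c_m+v_m\mathbf 1\{g\text{ is flagged}\}$.

All other rewards are zero. Thus each episode has at most one nonzero reward, and it lies in $[0,1]$.

We use the following fact repeatedly. For a fixed string $x$, a track step with $a=x_i$ leaves $\Phi(x)$ and $\Psi(x)$ unchanged. A step with $a\ne x_i$ makes them uniform and independent of the past.

**Hiding $\Psi$.** Let $U=H^22^{3L}$. Let $\sigma$ be a bijection from the pairs $(\Psi,u)$, with $u\in\{1,\dots,U\}$, to a fixed set of labels. In the MDP $M_{g,\sigma}$, an active state is presented as $(\Phi,\sigma(\Psi,u))$, with $u$ drawn uniformly at each step. The label determines $\Psi$, so this is a fully observed MDP.

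**Lemma 6 (Optimal Values).** *The optimal action-value function of $M_{g,\sigma}$ is a function $Q^g$ of the layer, $\Phi$ and the action alone, and it is the same for all $\sigma$. Moreover:*

- *At gate $j<m$, the unique greedy action is to continue if $g$ is flagged and to quit otherwise.*
- *At track step $i$, if $g$ is flagged, the unique greedy action is $g_i$.*

*Proof.* We show by backward induction that the optimal value at gate $j$ is
$$c_j+v_j\mathbf 1\{g\text{ is flagged}\}.\tag{2}$$
This holds for $j=m$. Assume it for $j$, and consider test $j$.

If $g$ is unflagged, it stays unflagged and the value is $c_j$. If $g$ is flagged and $\Psi(g)=0$, it loses its flag, and the value is
$$\tfrac12(c_j+v_j/2)+\tfrac12c_j=c_j+v_j/4.$$
If $g$ is flagged and $\Psi(g)=1$, it keeps its flag, and the value is
$$\tfrac12(c_j-v_j/2)+\tfrac12(c_j+v_j)=c_j+v_j/4.$$
So the value at the test does not depend on $\Psi$.

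On the track, the optimal action value is therefore $c_j+qv_j/4$, where $q$ is the largest achievable probability that $g$ is flagged at the test. This depends only on the step, $\Phi(g)$ and the action.

If $g$ is flagged, action $g_i$ gives $q=1$. The other action gives $q<1$, since with positive probability it removes the flag and all later vectors $\xi$ in the round are zero. If $g$ is unflagged, a union bound gives $q\le L2^{-k_j}$.

Now let $j\ge2$ and consider gate $j-1$. Quitting gives $c_{j-1}=c_j+v_j/8$. If $g$ is flagged, continuing gives $c_j+v_j/4=c_{j-1}+v_{j-1}$. Otherwise continuing gives at most $c_j+v_j/16$, by (1). This proves the claim about gates and completes the induction. ∎

Every string is flagged at the start of round 1, so
$$J^*=\theta(c_1+v_1/4)=\theta c_1+\theta8^{-m}.\tag{3}$$

**The covering distribution.** Draw the variables $\xi,\xi'$ for all layers in advance, whether or not the episode reaches them. Track step $i$ adds $\xi$ and $\xi'$ to column $i$ of the linear parts $\Phi^\circ$ and $\Psi^\circ$. Actions affect only the constant terms. Hence the linear parts are defined at every layer $h$ of every round, and their law $\lambda_h$ does not depend on the policy.

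At every layer of round $j$, the constant terms consist of $k_j+1$ bits. At the gate all of these belong to $\Phi$. Define
$$\nu_h(\Phi,\Psi)=2^{-k_j-1}\lambda_h(\Phi^\circ,\Psi^\circ).$$
Let $\mu_h$ draw a state from $\frac12\nu_h+\frac12\delta_\bot$ and a uniform action. At the first layer it uses the state $s_1$, and after the last gate it uses $\bot$. Labels multiply both $d_h^\pi$ and $\mu_h$ by $1/U$ on active states, so we omit them when checking coverage.

**Lemma 7 (Coverage).** *For a policy $\pi$, let $P_j$ be its probability of entering round $j$, and set $P_0=P_1=\theta$. Suppose that for each $j\in\{1,\dots,m\}$, either $P_j=0$ or $P_{j-1}\le2^{-k_j-1}$. Then $d_h^\pi\le4\mu_h$ for all $h$.*

*Proof.* At gate $j$, the matrix $\Phi^\circ$ is uniform in $\mathbb F_2^{(k_j+1)\times L}$ and independent of everything before round $j$, because each column has received a fresh uniform vector.

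For $j\ge2$, the linear parts in round $j$ are functions of this matrix at gate $j-1$ and of the noise in round $j$. They are therefore independent of the event of entering round $j-1$. That event is necessary for reaching round $j$. Hence, at every layer $h$ of round $j$,
$$d_h^\pi\big((\Phi,\Psi),a\big)\le P_{j-1}\,\lambda_h(\Phi^\circ,\Psi^\circ).$$
The same bound holds for $j=1$, since the entry coin is independent of the noise.

By hypothesis, the left side is either zero or at most $\nu_h(\Phi,\Psi)=4\mu_h((\Phi,\Psi),a)$. Pairs involving $s_1$ or $\bot$ have $\mu_h$-mass at least $\frac14$. ∎

**Lemma 8 (Indistinguishability).** *For every learner that uses $n$ episodes with $\mu$-resets, some $M_{g,\sigma}$ gives error at least*
$$\theta8^{-m}-(n+1)(m+3)2^{-L}.$$

*Proof.* We may assume $n+1\le2^L$, since otherwise the bound is negative. Draw $g$ and $\sigma$ uniformly and independently. Run the output policy for one more episode from $s_1$. The expected return of this episode is $\mathbb E J(\hat\pi)$.

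*Step 1: removing the labels.* At most $(n+1)H$ values of $u$ are drawn. Drawing them without replacement changes the law of the experiment, in total variation, by at most
$$(n+1)^2H^2/U\le(n+1)2^{-L}.$$
After this change, each label is the value of $\sigma$ at a new argument. It is thus uniform among the unused labels, whatever $\Psi$ and the past may be, and the learner could generate it itself. We may therefore assume that the learner observes only layers, the maps $\Phi$ or the state $\bot$, actions and rewards.

*Step 2: a reference process.* Let $M_0$ have the same dynamics, but let every sign $\zeta$ be an independent fair sign and let the last gate always pay $c_m$. This process does not involve $g$. Every payment in round $j$ has conditional mean $c_j\le c_1$, so every policy has expected return at most $\theta c_1$.

Say that $g$ becomes *exposed* when the actions on a complete track spell $g$, or when the last gate is reached with $g$ flagged. Exposure is determined by the observations.

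We claim that until $g$ is exposed, the next observation has the same conditional law under $g$ as under $M_0$. The dynamics agree, and rewards occur only on moving to $\bot$. At the last gate the rewards differ only if $g$ is exposed. So it remains to compare the sign at a test where $g$ is flagged.

The randomness in $\Psi$ during the current round has not yet affected any observation. If $g$ is unexposed, one of two things has happened. Either some action in this round differed from the corresponding bit of $g$, or the episode began inside this round from $\mu$, with an independent uniform constant term in $\Psi$. In both cases $\Psi(g)$ is a fair bit given the observations. This proves the claim.

Consequently, the total variation distance between the two transcripts is at most the probability under $M_0$ that $g$ is exposed.

*Step 3: counting exposed strings.* One episode exposes at most $m$ strings through its tracks. The strings flagged at the last gate form either the empty set or a coset of $\ker\Phi^\circ$. With the noise drawn in advance, this matrix is uniform in $\mathbb F_2^{(k_m+1)\times L}$, also in episodes that start from $\mu$. Hence
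$$\mathbb E|\ker\Phi^\circ|\le1+2^{L-k_m-1}\le2.$$
Each episode therefore exposes at most $m+2$ strings in expectation.

Under $M_0$ the transcript is independent of $g$, so the exposure probability is at most $(n+1)(m+2)2^{-L}$. Combining the three steps gives
$$\mathbb E J(\hat\pi)\le\theta c_1+(n+1)(m+3)2^{-L}.$$
Subtract this from (3), and choose a pair $(g,\sigma)$ whose error is at least the average. ∎

### A.2 Proof of Theorem 1

Let $b_1=1$, $b_2=2$ and $b_j=b_{j-1}+b_{j-2}$. By induction, $\sum_{i\le j-2}b_i=b_j-2$ for $j\ge2$, and $b_{2r}\ge2^r$. Choose
$$m=2\lceil\log_2H\rceil,\qquad L=\Big\lfloor\frac{H-1}{m}\Big\rfloor-2,\qquad \ell=\lceil\log_2L\rceil,\qquad k_j=\ell+2b_j,\qquad\theta=2^{-\ell-5}.$$
Then (1) holds for large $H$.

Let $\mathcal F_h$ consist of the restrictions to layer $h$ of the functions $Q^x$, for $x\in\mathbb F_2^L$. Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. By Lemma 6 this class is realizable in every $M_{g,\sigma}$, and $\log_2|\mathcal F|\le HL\le H^2$.

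*Coverage.* Fix $\pi\in\Pi_{\mathcal F}$ and $i<m$. At gate $i$, the policy is greedy for $Q^x$ for some fixed string $x$. By Lemma 6 it continues only if $x$ is flagged there. This requires $\Phi(x)=0$ and $\Psi(x)=1$ at the test.

Since $\Psi(x)$ starts the round at zero, some track action must have differed from the corresponding bit of $x$. The last such step must have produced $\Phi(x)=0$. Each such step does so with conditional probability $2^{-k_i}$. A union bound gives
$$P_{i+1}\le L2^{-k_i}P_i\le2^{-2b_i}P_i.$$
Hence, for $j\ge2$,
$$P_{j-1}\le\theta\,2^{-2\sum_{i\le j-2}b_i}=2^{-\ell-5-2b_j+4}=2^{-k_j-1}.$$
Also $P_0=\theta\le2^{-k_1-1}$. By Lemma 7, $\mu$ covers $\Pi_{\mathcal F}$ with constant 4.

*Error.* We have $8^m\le64H^6$ and $\theta\ge1/(64H)$, so $\theta8^{-m}\ge2^{-12}H^{-7}$. Moreover, $L=(1-o(1))H/(2\log_2H)$. For $n\le2^{H/(3\log_2H)}$, the term subtracted in Lemma 8 is therefore $2^{-\Omega(H/\log H)}$. The error exceeds $H^{-8}$ for large $H$. ∎

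### A.3 Proof of Theorem 2

Choose $m=2$, $L=\lfloor(H-5)/2\rfloor$, $k_1=1$, $k_2=L$ and $\theta=\frac14$. Then (1) holds for large $H$. Let $\mathcal F=\{Q^x:x\in\mathbb F_2^L\}$, which is realizable by Lemma 6.

By the same lemma, the greedy policy of $Q^x$ plays exactly $x$ on the first track. Thus $\Psi(x)=0$, the test removes the flag of $x$, and the policy quits. Hence $P_2=0$. Since $P_0=2^{-k_1-1}$, Lemma 7 gives coverage with constant 4.

For $n\le2^{H/3}$, Lemma 8 gives error at least $1/256-o(1)$, which exceeds $1/300$ for large $H$. ∎

### A.4 A Guarantee for Algorithm 1

From here on, $m$ again denotes the number of windows.

**Lemma 9.** *Suppose that $\Pr_{\rho_p}(I_m=0)\le\eta$ for every $p$ with full support. Then Algorithm 1 has error at most*
$$\eta+3mKA^W\sqrt{2\ln|\mathcal F|/n}.$$

*Proof.* Define the residual of $f$ over window $j$ by
$$\Delta_j(f,x)=\mathbb E_{\pi_f}\big[R_j+V_f(x_{j+1})-V_f(x)\,\big|\,x_j=x\big].$$
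Condition on the first $t-1$ episodes and write $p=p_t$. The weight $w_j(f)$ is determined before window $j$ begins, so importance sampling gives
$$Z_t(f):=\mathbb E[z_t(f)\mid\text{past}]=V_f(s_1)+\sum_{j=1}^m\mathbb E_{\rho_p}\big[w_j(f)\Delta_j(f,x_j)\big].$$
The Bellman equations give $\Delta_j(Q^*,\cdot)=0$. Hence
$$Z_t(Q^*)=J^*.\tag{4}$$

Next, $p(f)w_j(f)$ equals $I_j$ times the conditional probability that $f_j=f$. Therefore
$$\sum_fp(f)Z_t(f)=\mathbb E_{\rho_p}\Big[V_{f_1}(s_1)+\sum_{j=1}^mI_j\big(R_j+V_{f_j}(x_{j+1})-V_{f_j}(x_j)\big)\Big].$$
The sequence $I_j$ is nonincreasing and $I_1=1$. Let $\tau\le m$ be the last index with $I_\tau=1$. The expression in brackets equals
$$\sum_{j\le\tau}R_j+V_{f_\tau}(x_{\tau+1})+\sum_{j<\tau}\big(V_{f_j}(x_{j+1})-V_{f_{j+1}}(x_{j+1})\big).$$
The first sum is at most the total return. The middle term is at most 1, and it is zero if $\tau=m$. The last sum is nonpositive because $f_{j+1}\in T_{j+1}$. Thus
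$$\sum_fp_t(f)Z_t(f)\le J(\rho_{p_t})+\eta.\tag{5}$$

Finally, $|z_t(f)|\le1+2mKA^W\le B$. By Hoeffding's lemma,
$$\ln\sum_fp_t(f)e^{\gamma z_t(f)}\le\gamma\sum_fp_t(f)z_t(f)+\gamma^2B^2/2.$$
Summed over $t$, the left side telescopes to $\ln\big(|\mathcal F|^{-1}\sum_fe^{\gamma\sum_tz_t(f)}\big)$, which is at least $\gamma\sum_tz_t(Q^*)-\ln|\mathcal F|$. Hence, on every run,
$$\sum_tz_t(Q^*)-\sum_t\sum_fp_t(f)z_t(f)\le\frac{\ln|\mathcal F|}{\gamma}+\frac{\gamma nB^2}{2}=B\sqrt{2n\ln|\mathcal F|}.$$
Take expectations, divide by $n$, and apply (4) and (5). ∎

If $n\ge72m^2K^2A^{2W}\ln|\mathcal F|/\varepsilon^2$, the second term in Lemma 9 is at most $\varepsilon/2$. The sample sizes in Theorems 4 and 5 satisfy this condition. It remains to prove $\Pr_{\rho_p}(I_m=0)\le\varepsilon/2$ in each case. This is trivial for $m=1$, so we assume $m\ge2$.

Both proofs use the sets
$$\operatorname{Top}(y,u)=\big\{f:\ p(\{f':V_{f'}(y)\ge V_f(y)\})\le u\big\}.$$
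They satisfy
$$p(\operatorname{Top}(y,u))\le u.\tag{6}$$
Indeed, if the set is nonempty, choose a member $f$ with the smallest value $V_f(y)$. The whole set is then contained in $\{f':V_{f'}(y)\ge V_f(y)\}$, which has mass at most $u$.

### A.5 Proof of Theorem 4

The caps satisfy $K_{j+1}=D\prod_{i\le j}K_i$. Fix $j<m$ and put $u=1/K_{j+1}$. If $I_j=1$ and $I_{j+1}=0$, then $f_j\in\operatorname{Top}(x_{j+1},u)$.

Compare $\rho_p$ with the experiment that draws $f_1,\dots,f_j$ independently from $p$ in advance and follows $\pi_{f_i}$ in window $i$. On the event $I_j=1$, the likelihood ratio of $\rho_p$ to this experiment, up to the state $x_{j+1}$, is at most
$$\prod_{i\le j}\frac1{p(T_i)}\le\prod_{i\le j}K_i.$$

Since $\mathcal F$ is a product class, each fixed sequence $f_1,\dots,f_j$ acts in these windows as a policy in $\Pi_{\mathcal F}$. So in the comparison experiment, by (6),
$$\Pr\big(f_j\in\operatorname{Top}(x_{j+1},u)\big)\le\sum_y\Big(\max_{\pi\in\Pi_{\mathcal F}}\Pr_\pi(x_{j+1}=y)\Big)\,p(\operatorname{Top}(y,u))\le Cu.$$
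It follows that
$$\Pr_{\rho_p}(I_j=1,\ I_{j+1}=0)\le\frac{C\prod_{i\le j}K_i}{K_{j+1}}=\frac CD=\frac{\varepsilon}{2m}.$$
Sum over $j<m$ and apply Lemma 9. ∎

### A.6 Proof of Theorem 5

For $j<m$, let $X_j=p(T_j)/p(T_{j+1})$. We first show that
$$\Pr_{\rho_p}(X_j\ge r)\le C/r\qquad\text{for all }r>0.\tag{7}$$

The event $X_j\ge r$ says that $f_j\in\operatorname{Top}(x_{j+1},p(T_j)/r)$. Condition on the history just before $f_j$ is drawn. By (6), the conditional probability of this event is
$$\sum_y\ \sum_{f\in T_j\cap\operatorname{Top}(y,\,p(T_j)/r)}\frac{p(f)}{p(T_j)}\Pr_{\pi_f}(x_{j+1}=y\mid x_j)\le\frac1r\sum_y\max_{f\in\mathcal F}\Pr_{\pi_f}(x_{j+1}=y\mid x_j).$$

For each $y$, let $\pi^y$ be the policy that follows $\rho_p$ until $x_j$ and then follows a maximizing $\pi_f$. The expectation of the maximum above is $\Pr_{\pi^y}(x_{j+1}=y)$. Since all policies are covered, these probabilities sum over $y$ to at most $C$. This proves (7).

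Now let $Y_j=\max\{0,\ln(\varepsilon X_j/(2C))\}$. By (7),
$$\mathbb EY_j=\int_0^\infty\Pr\big(X_j>2Ce^t/\varepsilon\big)\,dt\le\varepsilon/2.$$
For every $i\le m$,
$$\ln\frac1{p(T_i)}=\sum_{j<i}\ln X_j\le(m-1)\ln\frac{2C}{\varepsilon}+\sum_{j<m}Y_j.$$
If $I_m=0$, the left side exceeds $(m-1)\ln(2eC/\varepsilon)$ for some $i$, so $\sum_{j<m}Y_j>m-1$. By Markov's inequality, this has probability at most $\varepsilon/2$. Lemma 9 completes the proof. ∎
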